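\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\operatorname{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}

\begin{document}

\title[Continuity and Short-Horizon Rates in Optimal Execution]
{Continuity and Short-Horizon Rates for an Optimal Execution Problem
with Uncertain Market Impact}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Ishitani and Kato studied the continuity of the value function of an execution
problem whose market impact is a convex function $g$ of the selling speed times
the increment of a subordinator. We allow every continuous $g\ge0$ with $g(0)=0$
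and every subordinator. For monotone continuous utilities of polynomial growth we
identify the limit of the value function as the horizon tends to zero. Continuity
at zero holds for all such utilities exactly when
$\kappa=\liminf_{\zeta\to\infty}\Psi(g(\zeta))/\zeta$ is infinite, where $\Psi$
is the Laplace exponent. This corrects the earlier criterion, which can fail when
the subordinator has no drift. For monotone Lipschitz utilities we show that the
value function is locally Lipschitz in positive horizons, with constants
independent of $g$ and $\Psi$, and we bound the rate of convergence at zero. At
states with non-zero holdings, price and volatility, this bound has the exact
worst-case order whenever the subordinator has positive drift or
$\kappa\in\{0,\infty\}$.
\end{abstract}

\maketitle

\section{Introduction and the Model}\label{sec_intro}

In \cite{IK2}, Ishitani and Kato analyse an optimal execution problem with
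uncertain market impact (MI), which they had obtained in \cite{IK1} from
discrete-time models. Their main theorem, modelled on Kato's theorem for
deterministic MI \cite{Kato}, concerns the continuity of the value function and
its limit as the horizon shrinks to zero. Here we remove the convexity and moment
assumptions of that theorem, correct one of its cases, and make it quantitative.

We begin with the model. Fix $\Phi_0>0$ and put
$D=\R\times[0,\Phi_0]\times[0,\infty)$. Let $\cC$ consist of the continuous
functions $u:D\to\R$ of polynomial growth that are non-decreasing in each
variable. Let $\cC_1$ consist of those $u\in\cC$ that are $1$-Lipschitz in each
variable. Let $B$ be a Brownian motion and $L$ an independent subordinator, so that
\[
\E[e^{-\lambda L_r}]=e^{-r\Psi(\lambda)},\qquad
\Psi(\lambda)=\gamma\lambda+\int_{(0,\infty)}(1-e^{-\lambda z})\,\nu(dz),
\]
with $\gamma\ge0$ and $\int(z\wedge1)\nu(dz)<\infty$. We use the augmented
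filtration of $(B,L)$. The set $\mathcal A_t(\varphi)$ of admissible strategies
consists of the bounded, non-negative, adapted, c\`agl\`ad processes
$(\zeta_r)_{0\le r\le t}$ with $\int_0^t\zeta_rdr\le\varphi$ a.s. For
$t\in[0,1]$, $(w,\varphi,s)\in D$ and $u\in\cC$, the value function is
\[
V_t(w,\varphi,s;u)=\sup_{\zeta\in\mathcal A_t(\varphi)}\E[u(W_t,\varphi_t,S_t)],
\]
where $(W_0,\varphi_0,S_0)=(w,\varphi,s)$, $S_r=e^{X_r}$ and
\begin{equation}\label{SDE}
\begin{gathered}
dW_r=\zeta_rS_r\,dr,\qquad d\varphi_r=-\zeta_r\,dr,\\
dX_r=b(X_r)\,dr+\sigma(X_r)\,dB_r-g(\zeta_r)\,dL_r .
\end{gathered}
\end{equation}
If $s=0$ we set $S\equiv0$. Throughout, $b$ and $\sigma$ are $K$-Lipschitz and
bounded by $K$, and $g:[0,\infty)\to[0,\infty)$ is continuous with $g(0)=0$.

In financial terms, a trader with utility $u$ sells a security at speed
$\zeta_r$ up to the horizon $t$. The processes $W$, $\varphi$ and $S$ are the
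cash, the remaining shares and the price. Selling lowers the log-price by
$g(\zeta_r)dL_r$, so $g$ gives the shape of the MI and $L$ carries its uncertainty.

In \cite{IK2} it is assumed in addition that $u\ge0$, that $g$ has a continuous
non-decreasing derivative $h$, and that $\int(z+z^2)\nu(dz)<\infty$. Theorem 2.1
of \cite{IK2} asserts that $V$ is continuous on $(0,1]\times D$. It also asserts
that, as $t\downarrow0$, $V_t$ tends to $u$ if $h(\infty)=\infty$, and to the
value of a deterministic block sale with impact coefficient $\gamma h(\infty)$ if
$h(\infty)<\infty$. It gives no modulus of continuity and no rate.

We find that the behaviour at $t=0$ is governed by
\begin{equation}\label{kappa}
\kappa=\liminf_{\zeta\to\infty}\frac{G(\zeta)}{\zeta}\in[0,\infty],
\qquad G(\zeta)=\Psi(g(\zeta)).
\end{equation}
The value function is continuous up to $t=0$ for all $u\in\cC$ if and only if
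$\kappa=\infty$. Otherwise its limit is the value of a problem of instantaneous
sales whose outcome may be random. This can happen even when $h(\infty)=\infty$,
provided that $\gamma=0$. For $u\in\cC_1$ we prove two estimates. One is a
Lipschitz bound of order $1/t$ in the horizon, uniform over all $g$ and $L$. The
other is a rate of convergence as $t\downarrow0$. At states with non-zero
holdings, price and volatility, this rate is exact in the worst case over $\cC_1$
under a condition that covers every $(g,L)$ for which the conclusion of
\cite[Theorem 2.1]{IK2} is true.

Section \ref{sec_cont} states the continuity theorem and compares it with earlier
work. Section \ref{sec_rate} gives the quantitative results, and Section
\ref{sec_ex} evaluates them in examples. Section \ref{sec_concl} lists what
remains open. The proofs are collected in Section \ref{sec_proof}.

\section{Continuity of Value Functions}\label{sec_cont}

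To describe very fast selling, we measure time by the volume sold. If the speed
is a constant $\zeta>0$, the impact of the first $\rho$ shares is
$g(\zeta)L_{\rho/\zeta}$. As a process in $\rho$, this is a subordinator with
Laplace exponent
\[
\beta_\zeta(\lambda)=\Psi(\lambda g(\zeta))/\zeta .
\]
Let $\cB$ be the set of all finite pointwise limits on $(0,\infty)$ of sequences
$\beta_{\zeta_n}$ with $\zeta_n\to\infty$.

We use two standard facts \cite[Chapters 3 and 5]{SSV}. A finite pointwise limit
of Laplace exponents is a Bernstein function, that is,
\[
\beta(\lambda)=k_\beta+d_\beta\lambda+\int_{(0,\infty)}(1-e^{-\lambda z})\,\Pi_\beta(dz)
\]
with $k_\beta,d_\beta\ge0$ and $\int(z\wedge1)\Pi_\beta(dz)<\infty$. Each such
function is the exponent of a subordinator $Y^\beta$ that is sent to $+\infty$ at
rate $k_\beta$. We put $Z^\beta_\rho=\exp(-Y^\beta_\rho)\in[0,1]$.

Bernstein functions are concave and satisfy
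$0\le\beta(\lambda)\le(1\vee\lambda)\beta(1)$. So any sequence of them with
bounded values at $1$ has a pointwise convergent subsequence. Consequently $\cB$
is empty if $\kappa=\infty$, and $\kappa=\min_{\beta\in\cB}\beta(1)$ otherwise.

An instantaneous sale of $\psi\le\varphi$ shares of type $\beta$ is described by
\[
P^\beta_\psi v(w,\varphi,s)
=\E\Big[v\Big(w+s\int_0^\psi Z^\beta_\rho\,d\rho,\ \varphi-\psi,\ sZ^\beta_\psi\Big)\Big].
\]
Define
\begin{equation}\label{defJ}
Tv=v\vee\sup_{\beta\in\cB,\ 0\le\psi\le\varphi}P^\beta_\psi v,
\qquad Ju=\lim_{n\to\infty}T^nu .
\end{equation}
Thus $Ju$ is the value of finitely many such sales, where the size and type of
each may depend on the earlier outcomes. If $\kappa=\infty$, then $Ju=u$. We show
in Section \ref{pf_cont} that $T$ and $J$ map $\cC$ into itself.

\begin{theorem}\label{th_cont}
\textup{(i)} For $u\in\cC$, the function $V_t(w,\varphi,s;u)$ is continuous on
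$(0,1]\times D$. On each compact subset it has a modulus of continuity that does
not depend on $g$ or $L$.

\noindent\textup{(ii)} For $u\in\cC$, we have $V_t(\cdot\,;u)\to Ju$ as
$t\downarrow0$, uniformly on compact subsets of $D$.

\noindent\textup{(iii)} $V_t(w,\varphi,s;u)$ is continuous on $[0,1]\times D$ for
every $u\in\cC$ if and only if $\kappa=\infty$.
\end{theorem}

Often a single type of sale suffices. Recall that $\Psi$ is regularly varying
with index $\alpha$ if $\Psi(\lambda x)/\Psi(x)\to\lambda^\alpha$ as $x\to\infty$
for all $\lambda>0$.

\begin{proposition}\label{pr_form}
Suppose that $0<\kappa<\infty$ and $\Psi$ is regularly varying with index
$\alpha\in[0,1]$, or that $\kappa=0$ \textup(in which case put
$\alpha=1$\textup). Let $Z=Z^{\beta^*}$ with
$\beta^*(\lambda)=\kappa\lambda^\alpha$. Then for $u\in\cC$,
\begin{equation}\label{stop}
Ju(w,\varphi,s)=\sup_{\tau\le\varphi}
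\E\Big[u\Big(w+s\int_0^\tau Z_\rho\,d\rho,\ \varphi-\tau,\ sZ_\tau\Big)\Big],
\end{equation}
where $\tau$ runs over the stopping times of $Z$. For $\alpha=1$ this becomes
\begin{equation}\label{det}
Ju(w,\varphi,s)=\sup_{\psi\in[0,\varphi]}
u\Big(w+s\int_0^\psi e^{-\kappa\rho}d\rho,\ \varphi-\psi,\ se^{-\kappa\psi}\Big).
\end{equation}
\end{proposition}

\begin{remark}\label{rem_IK}\
\begin{itemize}
\item[(i)] Put $h_\infty=\liminf_{\zeta\to\infty}g(\zeta)/\zeta$, which equals
$h(\infty)$ in the setting of \cite{IK2}. Since $\Psi(x)/x\to\gamma$, we have
$\kappa=\gamma h_\infty$ unless $\gamma=0$ and $h_\infty=\infty$. Also, $\Psi$
has index $1$ when $\gamma>0$. So Theorem \ref{th_cont} and \eqref{det} contain
part (ii) of \cite[Theorem 2.1]{IK2}, and part (i) for $\gamma>0$.

\item[(ii)] For $\gamma=0$, which \cite{IK2} allows, part (i) of that theorem can
fail. Take $b=\sigma=0$, $g(\zeta)=\zeta^2$, $u=w^+$, and let $L$ be a standard
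Poisson process. With probability $e^{-t}$, selling at speed $\varphi/t$ has no
impact. Hence $V_t(0,\varphi,s;u)\ge e^{-t}\varphi s$, while $u(0,\varphi,s)=0$.
The proof of \cite[Lemma 7.5]{IK2} bounds the cumulative impact at its first
passage above a level by that level, and a jump can overshoot it.

\item[(iii)] For deterministic MI, continuity up to $t=0$ is also known for
S-shaped $g$ with $h(\infty)=\infty$; see \cite[Section 2]{KatoS}. The function
$G$ appears in \cite[Section 5.2]{IK2} as the effective MI of a risk-neutral
trader under Gamma noise. A jump of a value function at zero horizon is called a
face-lift; see \cite{BCS,LSZ} for hedging and utility maximization. Using the
accumulated control as a clock is familiar from impulsive control \cite{BR}. The
iteration \eqref{defJ} is the classical construction of a least excessive
majorant \cite{Shiryaev}, applied to a family of semigroups as in \cite{Nisio}.
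\end{itemize}
\end{remark}

\section{Modulus of Continuity and Rate of Convergence}\label{sec_rate}

In this section $V_t$ and $Ju$ are evaluated at a point $(w,\varphi,s)\in D$.
The first estimate does not involve the MI at all.

\begin{theorem}\label{th_mod}
There is a constant $C$, depending only on $K$ and $\Phi_0$, such that for all
$u\in\cC_1$ and $0<t<t'\le1$,
\[
-Cs(\sqrt{t'}-\sqrt t)\le V_{t'}-V_t
\le Cs(\sqrt{t'}-\sqrt t)+Cs\varphi\Big(1-\frac t{t'}\Big).
\]
Moreover, $V_t$ is Lipschitz in $w$, $\varphi$ and $s$ with constants $1$,
$C(1+s)$ and $C$.
\end{theorem}

\begin{remark}\
\begin{itemize}
\item[(i)] The last term cannot be improved, apart from the constant, uniformly
in $g$. Let $b=\sigma=0$, $L_r=r$, $u=w$ and
$g(\zeta)=N^2((\zeta-\varphi/t')^+)^2$. Then $V_{t'}=w+s\varphi$. From
$\zeta\le\varphi/t'+(1+g(\zeta))/(2N)$ and $\int_0^tg(\zeta_r)S_rdr\le s$ we get
$V_{t'}-V_t\ge s\varphi(1-t/t')-s/N$, and $N$ is arbitrary.

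\item[(ii)] Rescaling time is a known route to regularity in the horizon. See
\cite{JLL} for optimal stopping, and \cite{Jing} for control problems with
bounded coefficients and a finite L\'evy measure. Our coefficients are unbounded
in the control and $\nu$ may be infinite. We therefore combine the rescaling with
pathwise decompositions of $L$.
\end{itemize}
\end{remark}

The rate at $t=0$ depends on how much better a finite speed can be than the
limiting sales. For a Bernstein function $\beta$, define a finite measure on
$[0,\infty)$ by
\[
m_\beta(dx)=d_\beta\,\delta_0(dx)+e^{-x}\{k_\beta+\Pi_\beta((x,\infty))\}\,dx .
\]
By Fubini's theorem,
\begin{equation}\label{lap}
\int e^{-(\lambda-1)x}\,m_\beta(dx)=\beta(\lambda)/\lambda,\qquad\lambda\ge1 .
\end{equation}
For $\lambda\ge1$, let $\mathcal H_\lambda$ be the set of Lipschitz functions
$\eta:[0,\infty)\to[0,1]$ with $|\eta'|\le(\lambda-1)\eta$ a.e. With the
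convention $\inf\emptyset=\infty$, put
\begin{gather*}
e_\lambda(\zeta)=1\wedge\sup_{\eta\in\mathcal H_\lambda}
\Big\{\inf_{\beta\in\cB}\int\eta\,dm_\beta-\int\eta\,dm_{\beta_\zeta}\Big\}\in[0,1],\\
\varepsilon_\lambda(t)=\sup_{\zeta>0}\frac{t\zeta\,e_\lambda(\zeta)}{1+t\zeta+tG(\zeta)},
\qquad
\varepsilon(t)=\inf_{\lambda\ge1}\Big\{\frac1\lambda+\varepsilon_\lambda(t)\Big\}.
\end{gather*}
One may read $e_\lambda(\zeta)$ as the advantage per share of the speed $\zeta$
when log-prices are resolved at scale $1/\lambda$. The function $\varepsilon$
depends only on $g$ and $\Psi$.

\begin{theorem}\label{th_rate}
We have $\varepsilon(t)\to0$ as $t\downarrow0$. There is a constant $C$,
depending only on $K$ and $\Phi_0$, such that for all $u\in\cC_1$ and $t\in(0,1]$,
\[
-Cs\sqrt t\le V_t-Ju\le Cs\{\sqrt t+\varepsilon(t)\}.
\]
If $b=\sigma=0$, both terms $\sqrt t$ can be omitted.
\end{theorem}

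For the converse estimate we need the following condition:

\medskip
\noindent[E]\quad $\kappa\in\{0,\infty\}$, or $\Psi$ is regularly varying with index $1$.
\medskip

\noindent It holds if $\gamma>0$ or $h_\infty<\infty$. By Theorem
\ref{th_cont}(iii), it therefore holds for each pair $(g,L)$ of \cite{IK2} for
which the conclusion of \cite[Theorem 2.1]{IK2} is true. Write
\[
\mathcal E(t)=\sup_{u\in\cC_1}|V_t(w,\varphi,s;u)-Ju(w,\varphi,s)| .
\]
The symbol $\asymp$ means that each side is at most a constant times the other
for small $t$. These constants may depend on the model and on the state.

\begin{theorem}\label{th_sharp}
Assume \textup{[E]}. Then
\begin{equation}\label{e_explicit}
e_\lambda(\zeta)=1\wedge\Big(\kappa-\frac{\Psi(\lambda g(\zeta))}{\lambda\zeta}\Big)^+ .
\end{equation}
Let $\varphi,s>0$. If $\sigma(\log s)\ne0$, then
$\mathcal E(t)\asymp\sqrt t+\varepsilon(t)$. If $b=\sigma=0$, then
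$\mathcal E(t)\asymp\varepsilon(t)$.
\end{theorem}

\section{Examples}\label{sec_ex}

We fix a state with $\varphi,s>0$ and $\sigma(\log s)\ne0$. All the examples
satisfy the assumptions of \cite{IK2}. Note that $\varepsilon\equiv0$ when
$\kappa=0$. If $G(\zeta)/\zeta^q$ has a finite positive limit for some $q>1$,
then $e_\lambda\equiv1$ and $\varepsilon(t)\asymp t^{1-1/q}$, the order being
attained at $\zeta=t^{-1/q}$.

\subsection{Gamma Noise}
Let $\Psi(\lambda)=\gamma\lambda+\log(1+\lambda)$ and $g(\zeta)=\zeta^p$ with
$p>1$. For $\gamma>0$ we have $Ju=u$ and
$\mathcal E(t)\asymp t^{\min\{1/2,\,1-1/p\}}$. For $\gamma=0$ we have $\kappa=0$.
Block sales are then free of impact however large $p$ is, and
$\mathcal E(t)\asymp\sqrt t$.

Now let $\gamma=0$ and $g(\zeta)=e^\zeta-1$. Then $\kappa=1$ and $\alpha=0$.
During an instantaneous sale the price stays constant up to an exponentially
distributed volume, and then drops to zero. For $u=w+c\varphi$ with $c\ge0$,
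formula \eqref{stop} gives $Ju=w+c\varphi+(s-c)^+(1-e^{-\varphi})$.

\subsection{Power Impact \& Stable-Like Noise}
Let $\Psi(\lambda)=(1+\lambda)^\alpha-1$ with $0<\alpha<1$, and let
$g(\zeta)=\zeta^p$ with $p\ge1$. If $p\alpha<1$, then $\kappa=0$. If $p\alpha>1$,
then $Ju=u$ and $\mathcal E(t)\asymp t^{\min\{1/2,\,1-1/(p\alpha)\}}$.

If $p\alpha=1$, then $\kappa=1$ and \eqref{stop} is a stopping problem for the
$\alpha$-stable subordinator. Here
$\Pi_{\beta_\zeta}(dz)=e^{-z/g(\zeta)}\Pi_{\beta^*}(dz)$, so
$m_{\beta_\zeta}\le m_{\beta^*}$. It follows that
$e_\lambda(\zeta)\le1-\beta_\zeta(1)\le1/\zeta$, whence $\varepsilon(t)\le t$ and
$\mathcal E(t)=O(\sqrt t)$.

Without regular variation, $\cB$ may contain many types of sale. Take $\gamma=0$,
$\nu=\sum_{n\ge0}2^{n/2}\delta_{2^{-n}}$ and $g(\zeta)=\zeta^2$. Along
$\zeta^2=\theta2^k$ we obtain the limit
$\theta^{-1/2}\sum_{j\in\mathbb Z}2^{j/2}(1-e^{-\lambda\theta2^{-j}})$. The
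L\'evy measures of these limits are mutually singular for $\theta\in[1,2)$.

\subsection{Noise That Changes Only the Rate}
Let $g(\zeta)=\zeta+1-(1+\zeta)^{3/4}$, so that $h(\infty)=1$. For
$\Psi(\lambda)=\lambda$ we have $\zeta e_\lambda(\zeta)=(1+\zeta)^{3/4}-1$, and
so $\mathcal E(t)\asymp t^{1/4}$.

For $\Psi(\lambda)=\lambda+(1+\lambda)^{6/7}-1$ the limit $Ju$ is the same.
However, $g(\zeta)\ge\zeta/4$ and Young's inequality give
\[
\lambda\zeta e_\lambda(\zeta)
\le\big(\lambda^{1/4}(\lambda\zeta)^{3/4}-(\lambda\zeta/4)^{6/7}+1\big)^+\le C\lambda^2 .
\]
Thus $\varepsilon_\lambda(t)\le Ct\lambda$, and $\lambda=t^{-1/2}$ yields
$\mathcal E(t)\asymp t^{1/2}$.

\section{Concluding Remarks}\label{sec_concl}

For $t>0$, the value function has a modulus of continuity that is independent of
the MI. At $t=0$ the noise matters. It can destroy continuity, it can make the
limiting sale random, and it can change the rate while leaving the limit unchanged.

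Two questions remain. We have not shown that the bound of Theorem \ref{th_rate}
is exact when [E] fails. Also, our arguments use the monotonicity of $u$
throughout. Without it, a trader might gain by depressing the price with a
negligible volume, and $J$ does not account for such moves.

\section{Proofs}\label{sec_proof}

Below, $C$ denotes constants that depend only on $K$ and $\Phi_0$. For $s=0$, all
the value functions and $Ju$ equal $u(w,\varphi,0)$, so we take $s>0$ unless we
say otherwise.

We start with an estimate for the log-price. Fix a filtration, satisfying the
usual conditions, in which $B$ is a Brownian motion. Let $x\in\R$ and
$a\in[0,1]$, and let $A$ be a non-decreasing adapted c\`adl\`ag process with
$A_0=0$. Consider on $[0,1]$ the equation
\begin{equation}\label{XA}
X_r=x+M_r-A_r,\qquad
M_r=a\int_0^rb(X_{r'})\,dr'+\sqrt a\int_0^r\sigma(X_{r'})\,dB_{r'} .
\end{equation}
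It has a unique solution, being an equation for $M$ with bounded Lipschitz random
coefficients. The next lemma adapts Lemmas 3.2, 3.3 and 3.5 of \cite{IK1}.

\begin{lemma}\label{lem_sde}
\textup{(i)} For $p>0$, $\E[\sup_re^{pM_r}]$ is bounded in terms of $p$ and $K$.

\noindent\textup{(ii)} If $A^n_r\to A_r$ a.s.\ for each $r$, then the
corresponding solutions satisfy $\E[\sup_r|M^n_r-M_r|^2]\to0$.

\noindent\textup{(iii)} Let $\tilde X$ solve \eqref{XA} with data
$(\tilde x,\tilde a,\tilde A)$, where $A-\tilde A$ is non-decreasing. Then
\[
\E\big[\sup_r(e^{X_r}-e^{\tilde X_r})^+\big]
\le Ce^x\big\{(x-\tilde x)^++|\sqrt a-\sqrt{\tilde a}|\big\}.
\]
In particular, $X\le\tilde X$ if $x\le\tilde x$ and $a=\tilde a$.
\end{lemma}

\begin{proof}
Since $b$ and $\sigma$ are bounded, (i) follows from Doob's inequality for an
exponential martingale. For (ii), apply Gronwall's lemma and dominated
convergence to
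\[
\E\big[\sup_{r'\le r}|M^n_{r'}-M_{r'}|^2\big]
\le C\int_0^r\E\big[|M^n_{r'}-M_{r'}|^2+|A^n_{r'}-A_{r'}|^2\wedge1\big]dr' .
\]

For (iii), put $\Delta=X-\tilde X$, $\delta=|\sqrt a-\sqrt{\tilde a}|$ and
$F(y)=(y^+)^4$. The drift and diffusion coefficients of $M-\tilde M$ are bounded
by $C(|\Delta|+\delta)$. In It\^o's formula for $F(\Delta)$, the terms coming
from $A-\tilde A$ are non-positive because $F$ is non-decreasing. Hence
\[
F(\Delta_r)\le F(\Delta_0)+CI_r+N_r,\qquad
I_r=\int_0^r\{F(\Delta_{r'})+\delta^4\}\,dr',
\]
where $N$ is a continuous local martingale with
$\langle N\rangle_r\le CI_r\sup_{r'\le r}F(\Delta_{r'})$. The variable
$\sup_rF(\Delta_r)$ is integrable, since $\Delta\le x-\tilde x+M-\tilde M$. The
inequalities of Burkholder--Davis--Gundy, Young and Gronwall now give
$\E[\sup_rF(\Delta_r)]\le C\{F(\Delta_0)+\delta^4\}$. Finally,
$(e^X-e^{\tilde X})^+\le e^{x+M}\Delta^+$, and we conclude by (i) and H\"older's
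inequality.
\end{proof}

\subsection{Proof of Theorem \ref{th_mod}}

We give the market and the trader separate clocks. For $a\in[0,1]$ and
$c\in(0,1]$, let $L^c$ be a subordinator with exponent $c\Psi$, independent of
$B$. Let $V^{a,c}$ be the supremum of $\E[u(W_1,\varphi_1,S_1)]$, where
\[
dW_r=c\zeta_rS_r\,dr,\qquad d\varphi_r=-c\zeta_r\,dr,
\]
and $X=\log S$ solves \eqref{XA} with $x=\log s$ and $A_r=\int_0^rg(\zeta)\,dL^c$.
Strategies are as before, but are adapted to $(B,L^c)$ and satisfy
$c\int_0^1\zeta_rdr\le\varphi$. A linear change of time shows that $V_t=V^{t,t}$,
and that
\[
U_t:=V^{0,t}
\]
is the value function of \eqref{SDE} with $b=\sigma=0$. We fix $u\in\cC_1$.

An admissible $\zeta$ is called a \emph{step strategy} if, for some $n$, it is
constant on each $(k/n,(k+1)/n]$ and its value there is a Borel function of the
path of $(B,L^c)$ on $[0,k/n]$.

\begin{lemma}\label{lem_step}
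$V^{a,c}$ is the supremum over step strategies, and so it does not depend on the
realization of $(B,L^c)$. It does not increase if the steps may also depend
measurably on a process independent of $(B,L^c)$.
\end{lemma}

\begin{proof}
We use delayed averages, as in the proof of \cite[Proposition 3.7]{IK1}. Given
$\zeta$, let $\zeta^n=0$ on $[0,1/n]$, and let
$\zeta^n=n\int_{(k-1)/n}^{k/n}\zeta_rdr$ on $(k/n,(k+1)/n]$ for $k\ge1$. Up to a
null set this is a step strategy. By left-continuity, $\zeta^n_r\to\zeta_r$
boundedly for every $r>0$. Since $g$ is continuous, $A^n_r\to A_r$ pathwise. By
Lemma \ref{lem_sde}(ii) the terminal states converge in probability, and by Lemma
\ref{lem_sde}(i) the expected utilities converge. For the last claim, condition
on the additional process. For almost every one of its paths we obtain an
ordinary step strategy.
\end{proof}

\begin{lemma}\label{lem_space}
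$V^{a,c}$ is non-decreasing and Lipschitz in $w$, $\varphi$ and $s$, with
constants $1$, $C(1+s)$ and $C$. Moreover,
\begin{equation}\label{clock_a}
|V^{a,c}-V^{\tilde a,c}|\le Cs|\sqrt a-\sqrt{\tilde a}| .
\end{equation}
\end{lemma}

\begin{proof}
The claims for $w$ and the monotonicity in $\varphi$ are clear. If one strategy
is used with two price processes $S$ and $\tilde S$, the first utility exceeds
the second by at most $(1+\Phi_0)\sup_r(S_r-\tilde S_r)^+$. So Lemma
\ref{lem_sde}(iii) gives \eqref{clock_a} and the monotonicity in $s$. It also
bounds the increment between $\tilde s\in(0,s)$ and $s$ by $Cs\log(s/\tilde s)$.
Subdividing $[\tilde s,s]$ turns this into $C(s-\tilde s)$. The case $\tilde s=0$
follows from Lemma \ref{lem_sde}(i).

Let $\tilde\varphi<\varphi$. Take a strategy for $\varphi$ and stop it when
$\tilde\varphi$ shares have been sold. This gives a strategy for $\tilde\varphi$
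with $\tilde S\ge S$, by Lemma \ref{lem_sde}(iii). The terminal holdings fall by
at most $\varphi-\tilde\varphi$, and the terminal cash by at most
$(\varphi-\tilde\varphi)\sup_rS_r$. This gives the constant $C(1+s)$.
\end{proof}

\begin{proposition}\label{pr_clock}
For $0<c<c'\le1$ we have $0\le V^{a,c'}-V^{a,c}\le Cs\varphi(1-c/c')$.
\end{proposition}

\begin{proof}
Put $\theta=c/c'$.

\emph{Upper bound.} Realize $L^{c'}$ as $L^c+L'$, where $L'$ has exponent
$(c'-c)\Psi$ and is independent of $(B,L^c)$. Take a step strategy $\zeta$ for
the clock $c'$. Use the same process for the clock $c$, and mark the resulting
state by a tilde. Since $A-\tilde A=\int g(\zeta)dL'$ is non-decreasing, we have
$\tilde S\ge S$. Therefore $\tilde W_1-w\ge\theta(W_1-w)$. Also
$\tilde\varphi_1\ge\varphi_1$. By the last claim of Lemma \ref{lem_step},
\[
\E[u(W_1,\varphi_1,S_1)]\le V^{a,c}+(1-\theta)\E[W_1-w]
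\le V^{a,c}+Cs\varphi(1-\theta).
\]

\emph{Lower bound.} Take a step strategy $\zeta$ for the clock $c$, with mesh
$1/m$. We insert short pauses into it. For a multiple $n$ of $m$, put
\[
I_n=\bigcup_{k=0}^{n-1}\Big(\frac kn,\frac{k+\theta}n\Big],\qquad
\ell_n(r)=\frac{|I_n\cap[0,r]|}\theta .
\]
Then $r\le\ell_n(r)\le r+1/n$ and $\ell_n(k/n)=k/n$. Let $L''$ have exponent
$c'\Psi$ and be independent of $(B,L^c)$. The process
\[
L^{(n)}_r=L^c_{\ell_n(r)}+L''_{r-\theta\ell_n(r)}
\]
has independent increments, and $c\ell_n(r)+c'(r-\theta\ell_n(r))=c'r$. So it is
a subordinator with exponent $c'\Psi$, independent of $B$. Its path on $[0,k/n]$
determines that of $L^c$ on $[0,k/n]$. Hence $\zeta1_{I_n}$ is admissible for the
clock $c'$ and the noise $(B,L^{(n)})$. It sells the same total volume as $\zeta$.

Since $g(0)=0$, its cumulative impact is $A^n_r=A_{\ell_n(r)}$. This tends to
$A_r$ by right-continuity, and $A^n_1=A_1$. Apply Lemma \ref{lem_sde}(ii) in the
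filtration of $B$ enlarged by the whole paths of $L^c$ and $L''$. We get
$M^n\to M$ uniformly in probability, and hence $S^n_1\to S_1$. Let $r_n$ be the
inverse of $\ell_n$ on $I_n$. Then $|r_n(y)-y|\le1/n$ and
$\zeta_{r_n(y)}=\zeta_y$, so
\[
W^n_1=w+cs\int_0^1\zeta_y\exp\big(M^n_{r_n(y)}-A_y\big)\,dy\longrightarrow W_1
\]
in probability. By Lemma \ref{lem_sde}(i) the expected utilities converge. Lemma
\ref{lem_step} now gives $V^{a,c'}\ge V^{a,c}$.
\end{proof}

Theorem \ref{th_mod} follows from Lemma \ref{lem_space} and Proposition
\ref{pr_clock} by writing
$V_{t'}-V_t=(V^{t',t'}-V^{t,t'})+(V^{t,t'}-V^{t,t})$.

\subsection{Proof of Theorem \ref{th_rate}}

Let $u\in\cC_1$. By \eqref{clock_a},
\begin{equation}\label{VU}
|V_t-U_t|\le Cs\sqrt t .
\end{equation}
It thus suffices to prove that $0\le U_t-Ju\le Cs\,\varepsilon(t)$ and that
$\varepsilon(t)\to0$.

\begin{lemma}\label{lem_J}
The functions $T^nu$ and $Ju$ are non-decreasing and Lipschitz in $w$, $\varphi$
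and $s$, with constants $1$, $1+s$ and $1+\varphi$. Moreover,
$P^\beta_\psi Ju\le Ju$ for all $\beta\in\cB$ and $\psi\le\varphi$.
\end{lemma}

\begin{proof}
Suppose that $v$ is non-decreasing and has these constants. Then $Tv$ is clearly
non-decreasing and $1$-Lipschitz in $w$. As $Z^\beta\le1$, the constant of
$P^\beta_\psi v$ in $s$ is at most $\psi+(1+\varphi-\psi)$.

Next, compare selling $\psi$ out of $\varphi+\delta$ shares with selling
$\psi\wedge\varphi$ out of $\varphi$ shares, along the same path of $Z^\beta$.
Put $y=(\psi-\varphi)^+\le\delta$. The first sale leaves at most $sy$ more cash,
$\delta-y$ more shares, and a price that is no higher. So it gains at most
$sy+(1+s)(\delta-y)\le(1+s)\delta$. Thus $Tv$ has the same constants as $v$.

The functions $T^nu$ increase in $n$ and are bounded by
$u(w+s\varphi,\varphi,s)$. So the constants pass to $Ju$, and the last claim
follows from $P^\beta_\psi T^nu\le T^{n+1}u$.
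\end{proof}

\begin{proposition}\label{pr_lower}
$U_t\ge Ju$ for all $t\in(0,1]$.
\end{proposition}

\begin{proof}
By Proposition \ref{pr_clock}, $U_t$ is continuous and non-decreasing in $t>0$,
so we may take $t<1$. Let $\psi\le\varphi$, and let $\zeta>0$ satisfy
$t+\psi/\zeta\le1$. We claim that
\begin{equation}\label{concat}
U_{t+\psi/\zeta}\ge P^{\beta_\zeta}_\psi U_t .
\end{equation}
Sell at speed $\zeta$ until time $\psi/\zeta$. The state
$(w',\varphi-\psi,s')$ then has the law that defines $P^{\beta_\zeta}_\psi$, and
$(w',s')$ lies in a compact rectangle. The payoff of any fixed strategy is
$(1+\Phi_0)$-Lipschitz in $w'$ and in $s'$. Given $\delta>0$, we can therefore
split the rectangle into finitely many Borel sets, on each of which one step
strategy is $\delta$-optimal for $U_t(w',\varphi-\psi,s')$. Apply that strategy
to the increments of $(B,L)$ after time $\psi/\zeta$. The combined strategy is
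admissible, and these increments are independent of $(w',s')$. This proves
\eqref{concat}.

Now let $\zeta_n\to\infty$ and $\beta_{\zeta_n}\to\beta\in\cB$. Since
$\E[(Z^\beta_\rho)^j]=e^{-\rho\beta(j)}$ for $j\ge1$, the method of moments gives
$Z^{\beta_{\zeta_n}}_\rho\to Z^\beta_\rho$ in law. The values on an equally
spaced grid are distributed as partial products of independent copies, so they
converge jointly. By monotonicity, a Riemann sum with $N$ terms differs from
$\int_0^\psi Z_\rho d\rho$ by at most $\psi/N$. Hence
$P^{\beta_{\zeta_n}}_\psi U_t\to P^\beta_\psi U_t$, and \eqref{concat} gives
$U_t\ge P^\beta_\psi U_t$. As $U_t\ge u$, induction yields $U_t\ge T^nu$ for all $n$.
\end{proof}

For the upper bound we smooth $Ju$. Smoothing a supersolution to obtain a rate is
Krylov's method \cite{Krylov}. We average over maps that commute with the sales,
and we choose kernels that make the logarithm of the derivative in $s$ Lipschitz
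in $\log s$.

For a Bernstein function $\beta$ and $s>0$, put
\[
\mathscr L^\beta f=s\,\partial_wf-\partial_\varphi f
-s\int\partial_sf(w,\varphi,se^{-x})\,m_\beta(dx).
\]
If we show only the price variable, Fubini's theorem rewrites the last term as
\[
-d_\beta sf'(s)+\int\{f(se^{-z})-f(s)\}\,\Pi_\beta(dz)+k_\beta\{f(0)-f(s)\}.
\]
Let $f$ be locally Lipschitz on $D$ and $C^1$ on $\{s>0\}$. The chain rule for
paths of finite variation and the compensation formula give
\begin{equation}\label{gen}
\lim_{\psi\downarrow0}\psi^{-1}(P^\beta_\psi f-f)=\mathscr L^\beta f
\qquad(\varphi,s>0).
\end{equation}
Here the motion after $Z^\beta$ has jumped to $0$ contributes only $O(\psi^2)$ to
$P^\beta_\psi f$. When $b=\sigma=0$, the same formulas give, for every admissible
strategy,
\begin{equation}\label{dynkin}
\E[f(W_t,\varphi_t,S_t)]-f(w,\varphi,s)
=\E\Big[\int_0^t\zeta_r\,\mathscr L^{\beta_{\zeta_r}}f(W_r,\varphi_r,S_r)\,dr\Big],
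\end{equation}
where the integrand is $0$ if $\zeta_r=0$. Let $Q=[0,\Phi_0]^2\times(0,1]$ and
$c_1=6+2\Phi_0$.

\begin{lemma}\label{lem_smooth}
Let $v$ be non-decreasing and locally Lipschitz on
$\R\times[0,\Phi_0+1]\times[0,\infty)$, with $\partial_wv\le1$ and
$\partial_sv\le2+\Phi_0$. Assume that $P^\beta_\psi v\le v$ for all $\beta\in\cB$
and $\psi\le\varphi$. For each $\lambda\ge1+c_1$ there is a locally Lipschitz $f$
on $D$, of class $C^1$ on $\{s>0\}$, such that on $Q$
\[
|f-v|\le C/\lambda,\qquad
\mathscr L^{\beta_\zeta}f\le Cs\,e_\lambda(\zeta)\quad\text{for all }\zeta>0 .
\]
\end{lemma}

\begin{proof}
Put $\delta=c_1/(\lambda-1)\le1$. Choose $\delta'\in(0,1]$ such that
$v(w,\varphi+\delta',s)\le v(w,\varphi,s)+\delta$ on $Q$. Let $\chi_1$ and
$\chi_2$ be the probability densities proportional to $(1+x^2)^{-2}$ and
$(\cosh y)^{-2}$. Let $\chi_3$ be a smooth density with support in $(0,1)$. Define
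\[
f(w,\varphi,s)=\iiint v\big(e^{\delta y}(w+\delta x),\,\varphi+\delta'z,\,e^{\delta y}s\big)
\chi_1(x)\chi_2(y)\chi_3(z)\,dx\,dy\,dz .
\]
On $Q$, the value of $v$ in the integrand differs from $v(w,\varphi,s)$ by at
most $C\delta(1+|x|+|y|)e^{|y|}$. So $|f-v|\le C\delta\le C/\lambda$ there. The
function $f$ is non-decreasing and locally Lipschitz. Its Lipschitz constants in
$w$ and $s$ are at most $C_1=(2+\Phi_0)\int e^{|y|}\chi_2(y)dy$.

For $s>0$, take the three arguments of $v$ as variables of integration. The
dependence on $(w,\varphi,s)$ then lies in a smooth kernel, and dominated
convergence shows that $f$ is $C^1$. Write $w'=e^{\delta y}(w+\delta x)$ and
$s'=e^{\delta y}s$, so that $e^{\delta y}dx\,dy=dw'ds'/(\delta^2s')$. If we first
differentiate and then substitute, we find
\[
\partial_sf(w,\varphi,s)=\iiint\partial_sv(w',\varphi+\delta'z,s')\,
\chi_1(x)\chi_2(y)\chi_3(z)\,\frac{dw'\,ds'\,dz}{\delta^2s'},
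\]
with $x=(sw'/s'-w)/\delta$ and $y=\delta^{-1}\log(s'/s)$. Here
$s\,\partial_sx=x+w/\delta$ and $s\,\partial_sy=-1/\delta$. We also have
$|\chi_1'|\le2\chi_1$, $|x\chi_1'|\le4\chi_1$ and $|\chi_2'|\le2\chi_2$. Since
$\partial_sv\ge0$, it follows that on $Q$
\[
|s\,\partial_s^2f|\le\Big(4+\frac{2\Phi_0+2}\delta\Big)\partial_sf
\le(\lambda-1)\,\partial_sf .
\]
Thus, for each $(w,\varphi,s)\in Q$, the function
$\eta(x)=C_1^{-1}\partial_sf(w,\varphi,se^{-x})$ belongs to $\mathcal H_\lambda$.

Each map $\Theta(w,\varphi,s)=(e^{\delta y}(w+\delta x),\varphi+\delta'z,e^{\delta y}s)$
satisfies $P^\beta_\psi(v\circ\Theta)=(P^\beta_\psi v)\circ\Theta$ for
$\psi\le\varphi$. Hence $P^\beta_\psi f\le f$ for $\beta\in\cB$. By \eqref{gen},
and by continuity at $\varphi=0$, we get $\mathscr L^\beta f\le0$ on $Q$.
Together with $\partial_wf\le C_1$ and $\partial_\varphi f\ge0$, this gives
\[
s\,\partial_wf-\partial_\varphi f
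\le C_1s\Big(1\wedge\inf_{\beta\in\cB}\int\eta\,dm_\beta\Big).
\]
Subtracting $C_1s\int\eta\,dm_{\beta_\zeta}$, we obtain
$\mathscr L^{\beta_\zeta}f\le C_1s\,e_\lambda(\zeta)$.
\end{proof}

\begin{proposition}\label{pr_upper}
$U_t-Ju\le Cs\{1/\lambda+\varepsilon_\lambda(t)\}$ for all $\lambda\ge1$ and $t\in(0,1]$.
\end{proposition}

\begin{proof}
Since $U_t-Ju\le U_t-u\le s\Phi_0$, we may assume that $\lambda\ge1+c_1$. Extend
$u$ to $\varphi\le\Phi_0+1$ by $u(w,\varphi\wedge\Phi_0,s)$. This does not change
$Ju$ on $D$. Fix an initial state $(w_0,\varphi_0,s_0)$ and put
\[
v(w,\varphi,s)=s_0^{-1}Ju(w_0+s_0w,\varphi,s_0s).
\]
This change of variables also commutes with $P^\beta_\psi$. By Lemma \ref{lem_J}
on the larger domain, Lemma \ref{lem_smooth} applies to $v$ and gives a function $f$.

Take $\zeta\in\mathcal A_t(\varphi_0)$ and solve \eqref{SDE} with $b=\sigma=0$
from $(0,\varphi_0,1)$. The solution stays in $Q$. The solution from
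$(w_0,\varphi_0,s_0)$ is $(w_0+s_0W_r,\varphi_r,s_0S_r)$. Applying \eqref{dynkin}
to the price coordinate gives
\[
\E\Big[\int_0^tG(\zeta_r)S_r\,dr\Big]=1-\E[S_t]\le1 .
\]
By definition, $\zeta e_\lambda(\zeta)\le\varepsilon_\lambda(t)\{1/t+\zeta+G(\zeta)\}$.
So \eqref{dynkin} yields
\begin{align*}
\E[f(W_t,\varphi_t,S_t)]-f(0,\varphi_0,1)
&\le C\varepsilon_\lambda(t)\,\E\Big[\int_0^tS_r\Big\{\frac1t+\zeta_r+G(\zeta_r)\Big\}dr\Big]\\
&\le C(2+\Phi_0)\,\varepsilon_\lambda(t).
\end{align*}
Replace $f$ by $v$ at a cost of $C/\lambda$, multiply by $s_0$, and use
$u\le Ju$. The claim follows on taking the supremum over $\zeta$.
\end{proof}

It remains to show that $\varepsilon(t)\to0$. Fix $\lambda\ge1$. We claim that
\begin{equation}\label{e_to_0}
\frac{e_\lambda(\zeta)}{1+\beta_\zeta(1)}\longrightarrow0,\qquad\zeta\to\infty .
\end{equation}
Any sequence $\zeta_n\to\infty$ has a subsequence along which either
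$\beta_{\zeta_n}(1)\to\infty$ or $\beta_{\zeta_n}\to\beta\in\cB$. In the first
case we use $e_\lambda\le1$. In the second, \eqref{lap} shows that the Laplace
transforms and the total masses of $m_{\beta_{\zeta_n}}$ converge to those of
$m_\beta$. So the measures converge weakly. Weak convergence is uniform over the
bounded equi-Lipschitz family $\mathcal H_\lambda$, and hence
$e_\lambda(\zeta_n)\to0$. This proves \eqref{e_to_0}.

The fraction defining $\varepsilon_\lambda(t)$ is bounded both by $t\zeta$ and by
the ratio in \eqref{e_to_0}. So $\varepsilon_\lambda(t)\to0$ as $t\downarrow0$,
and $\limsup_{t\downarrow0}\varepsilon(t)\le1/\lambda$ for every $\lambda$. With
\eqref{VU} and Propositions \ref{pr_lower} and \ref{pr_upper}, this proves
Theorem \ref{th_rate}.

\subsection{Proof of Theorem \ref{th_cont}}\label{pf_cont}

Both $V_t$ and $J$ are positively homogeneous in $u$. So (i) and (ii) follow from
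Theorems \ref{th_mod} and \ref{th_rate} when $u$ is Lipschitz.

For general $u\in\cC$, let $\pi_n$ be the coordinatewise projection of $\R^3$
onto $[-n,n]\times[0,\Phi_0]\times[0,n]$, and put
\[
u_n(z)=n^3\int_{[0,1/n]^3}u(\pi_n(z+y))\,dy,\qquad z\in D .
\]
These functions are non-decreasing and Lipschitz, have a common polynomial bound,
and converge to $u$ locally uniformly. By Lemma \ref{lem_sde}(i), all moments of
the terminal state are bounded uniformly over $t$, $g$, $L$, the strategy, and
initial states in a compact set. Hence $V_t(\cdot\,;u_n)\to V_t(\cdot\,;u)$
uniformly on compact sets, and uniformly in $t$, $g$ and $L$.

The compact sets $\{w\ge-R,\ w+s\varphi\le R,\ s\le R\}$ exhaust $D$ and are
invariant under instantaneous sales. On each of them $T$ is non-expansive in the
supremum norm. By induction, $T^ku_n\to T^ku$ uniformly there, and uniformly in
$k$. Thus $T^ku$ and $Ju$ are continuous and non-decreasing, and $Ju_n\to Ju$
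locally uniformly. They lie between $u$ and $u(w+s\varphi,\varphi,s)$, so they
belong to $\cC$. Assertions (i) and (ii) now pass from $u_n$ to $u$.

If $\kappa=\infty$, then $Ju=u=V_0$, and $V$ is continuous on $[0,1]\times D$. If
$\kappa<\infty$, take $\beta\in\cB$ with $\beta(1)=\kappa$, and take $u=w^+$. For
$\varphi,s>0$,
\[
Ju(0,\varphi,s)\ge P^\beta_\varphi u(0,\varphi,s)
=s\int_0^\varphi e^{-\kappa\rho}d\rho>0=u(0,\varphi,s).
\]
This proves (iii).

\subsection{Proof of Proposition \ref{pr_form}}

We first check that $\beta^*\in\cB$ and that $\beta-\beta^*$ is a Bernstein
function for every $\beta\in\cB$. If $\kappa=0$, this holds because $\beta(1)=0$
forces $\beta\equiv0$. Suppose that $\kappa>0$ and
$\beta_{\zeta_n}\to\beta$ with $\zeta_n\to\infty$. Then $G(\zeta_n)\to\infty$,
and so $g(\zeta_n)\to\infty$. Regular variation gives
$\beta(\lambda)=\beta(1)\lambda^\alpha$, and the least possible value of
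$\beta(1)$ is $\kappa$.

We can therefore realize $Z^\beta$ as $Z^{\beta^*}$ times an independent process
with values in $[0,1]$. So $P^\beta_\psi v\le P^{\beta^*}_\psi v$ whenever $v$ is
non-decreasing in $w$ and $s$.

Let $\tilde v$ be the right side of \eqref{stop}. By the approximation in Section
\ref{pf_cont}, we may assume that $u\in\cC_1$. By Lemma \ref{lem_J} and the
Markov property,
\[
Ju\Big(w+s\int_0^\rho Z_{\rho'}\,d\rho',\ \varphi-\rho,\ sZ_\rho\Big),
\qquad0\le\rho\le\varphi,
\]
is a bounded right-continuous supermartingale. Optional stopping gives
$\tilde v\le Ju$.

Conversely, the payoff of each stopping rule is non-decreasing and
$(1+\Phi_0)$-Lipschitz in $w$ and $s$. We can thus continue after the volume
$\psi$ with one of finitely many nearly optimal rules, as in the proof of
\eqref{concat}, stopping at once if $Z_\psi=0$. This gives
$P^{\beta^*}_\psi\tilde v\le\tilde v$. Hence $T\tilde v=\tilde v\ge u$, and so
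$\tilde v\ge Ju$. For $\alpha=1$ we have $Z_\rho=e^{-\kappa\rho}$, which gives
\eqref{det}.

\subsection{Proof of Theorem \ref{th_sharp}}

If $\kappa=\infty$, both sides of \eqref{e_explicit} equal $1$. Otherwise, the
description of $\cB$ just obtained shows that
$\inf_{\beta\in\cB}\int\eta\,dm_\beta=\kappa\eta(0)$. Each
$\eta\in\mathcal H_\lambda$ satisfies $\eta(x)\ge\eta(0)e^{-(\lambda-1)x}$, and
the function on the right is itself in $\mathcal H_\lambda$. So
\eqref{e_explicit} follows from \eqref{lap}.

In the rest of the proof, $c>0$ may depend on the model and the state, but not on $t$.

\begin{lemma}\label{lem_gain}
Assume \textup{[E]} and $\varphi,s>0$. Then
$\sup_{u\in\cC_1}(U_t-Ju)\ge c\,\varepsilon(t)$ for $t\in(0,1]$.
\end{lemma}

\begin{proof}
If $\kappa=0$, then $\varepsilon\equiv0$ and there is nothing to prove.

Let $\kappa=\infty$. Take $u=w$ and sell $\psi=\varphi\wedge t\zeta$ shares at a
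constant speed $\zeta$. Since $(1-e^{-x})/x\ge1/(1+x)$, the expected proceeds are
\[
s\int_0^\psi e^{-\beta_\zeta(1)\rho}d\rho\ge\frac s{1/\psi+\beta_\zeta(1)}
\ge s(1\wedge\varphi)\frac{t\zeta}{1+t\zeta+tG(\zeta)} .
\]
The supremum of the last fraction is $\varepsilon(t)$, because $e_\lambda\equiv1$.

Now let $0<\kappa<\infty$. We may assume that $\varepsilon(t)>0$. As
$\varepsilon(t)\le1$, we can take $\lambda=3/\varepsilon(t)$ in its definition,
and we get $\varepsilon_\lambda(t)\ge2/\lambda$. By \eqref{e_explicit}, there is a
$\zeta>0$ with
\[
q:=\kappa\lambda-\beta_\zeta(\lambda)>1+\frac1{t\zeta} .
\]
We use the utility
\[
u(w',\varphi',s')=\frac{\{\kappa(w'-w)+s'-s\}^+}{1+\kappa},
\]
which belongs to $\cC_1$. The sales in \eqref{det} leave $\kappa w'+s'$
unchanged, so $Ju(w,\varphi,s)=0$. Selling $\rho$ shares at speed $\zeta$ gives
the utility $sR_\rho^+/(1+\kappa)$, where
\[
R_\rho=\kappa\int_0^\rho Z_{\rho'}\,d\rho'+Z_\rho-1,\qquad
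Z_\rho=\exp(-g(\zeta)L_{\rho/\zeta}).
\]
Put
\begin{gather*}
\psi=\min\Big\{\varphi,\,t\zeta,\,\frac1{4\kappa}\Big\},\qquad
c_0=\min\Big\{\varphi,\,1,\,\frac1{4\kappa}\Big\},\qquad x=\frac{c_0}{4\lambda},\\
\tau=\psi\wedge\inf\{\rho:\ R_\rho\ge x\ \text{or}\ Z_\rho\le1/2\}.
\end{gather*}
Then $q\psi\ge c_0$, and the strategy $\zeta1_{[0,\tau/\zeta]}$ belongs to
$\mathcal A_t(\varphi)$.

Consider the process $H_\rho=\exp(2\lambda R_\rho-q\rho)$, which is bounded on
$[0,\psi]$. With $\mu=2\lambda Z_\rho$, its compensator has density
\[
H_\rho\Big\{(\kappa-d_{\beta_\zeta})\mu
-\int\big(1-e^{-\mu(1-e^{-z})}\big)\Pi_{\beta_\zeta}(dz)-q\Big\}
\ge H_\rho\{\kappa\mu-\beta_\zeta(\mu)-q\}.
\]
The function $\mu\mapsto\kappa\mu-\beta_\zeta(\mu)$ is convex, vanishes at $0$,
and equals $q>0$ at $\lambda$. So it is at least $q$ for $\mu\ge\lambda$. Before
$\tau$ we have $\mu\ge\lambda$, and therefore $\E[H_\tau]\ge1$.

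Since $R$ has no upward jumps, $R_\tau\le x$ and $H_\tau\le e^{c_0/2}$. On
$\{R_\tau<x\}$ there are two possibilities. If $\tau=\psi$, then
$H_\tau\le e^{c_0/2-q\psi}\le e^{-c_0/2}$. If $Z_\tau\le1/2$, then
$R_\tau\le\kappa\psi-1/2\le-1/4$, so $H_\tau\le e^{-\lambda/2}\le e^{-c_0/2}$. Hence
\[
1\le e^{c_0/2}P(R_\tau=x)+e^{-c_0/2}.
\]
Thus $P(R_\tau=x)\ge c$, and $U_t-Ju\ge csx/(1+\kappa)$. As
$x=c_0\varepsilon(t)/12$, the lemma follows.
\end{proof}

If $b=\sigma=0$, then $V_t=U_t$, and the theorem follows from Lemma
\ref{lem_gain} and Theorem \ref{th_rate}.

Suppose that $\sigma(\log s)\ne0$. Lemma \ref{lem_gain} and \eqref{VU} give
\begin{equation}\label{low1}
\mathcal E(t)\ge c\,\varepsilon(t)-Cs\sqrt t .
\end{equation}
Now take $u(w',\varphi',s')=s'\wedge s$. Then $Ju=u$, and by Lemma
\ref{lem_sde}(iii) it is optimal not to trade. So
$Ju-V_t=s\E[(1-e^{X_t-X_0})^+]$, where $X$ is the log-price without trading. As
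$t\downarrow0$, $(X_t-X_0)/\sqrt t$ converges in law to a centred normal variable
with variance $\sigma(\log s)^2$. Fatou's lemma gives
$\mathcal E(t)\ge c\sqrt t$ for small $t$. Combined with \eqref{low1}, this shows
that $\sqrt t+\varepsilon(t)$ is at most a constant times $\mathcal E(t)$. The
reverse inequality is Theorem \ref{th_rate}. \qed

\end{document}
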